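\documentclass{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\res}{\mathrm{res}}

\title{Sharp Error Bounds for Off-Policy LSTD with Random Projections and Eligibility Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On-policy LSTD($\lambda$), run on $d$ Gaussian projections of the features, approximates a realizable value function of size $m$ with error $\tilde O(m/\sqrt d)$. Li, Xia and Zhang proved this and left the off-policy case open. We determine how far the guarantee extends. It survives when the behavior policy takes the target action with probability $p>\gamma^2$. For every $p<\gamma^2$ and every $\lambda<1$, we construct well-conditioned problems on which the error at a prescribed dimension is an arbitrarily large multiple of $m$. We also construct problems with condition number $K$ on which all dimensions in $[d/2,d]$ have error $\Omega(m\sqrt{\min\{K,d\}})$, so the rate $d^{-1/2}$ can turn into $d^{1/2}$. This lower bound is sharp: it is attained by keeping the shortest solution among the dimensions in $[d-\sqrt d,d]$. The proof rests on a bound for Gaussian compressions that holds for every real square matrix. Finally, Tikhonov regularization restores the rate $d^{-1/2}$.
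\end{abstract}

\section{Introduction}

The goal of policy evaluation is to compute the value function of a given policy in a discounted Markov Decision Process (MDP). With linear function approximation, LSTD($\lambda$) \cite{boyan} does this by solving a linear system whose order is the number $D$ of features. For large $D$, Ghavamzadeh et al.\ \cite{glmm} proposed to replace the features by $d\ll D$ Gaussian combinations of them. Li, Xia and Zhang \cite{lxz} added eligibility traces and called the result LSTD($\lambda$)-RP. If the value function is linear in the original features, their Theorem~5 and Remark~2 bound the approximation error by
\begin{equation}\label{eq:on}
\tilde O\Big(m\sqrt{\tfrac{1-\lambda\gamma}{(1-\gamma)d}}\Big),
\end{equation}
where $m$ is the norm of the coefficient vector times the largest feature norm. This bound requires on-policy data, and off-policy learning is the first open direction listed in \cite{lxz}.

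For fixed features, off-policy LSTD is well understood. Its fixed point can be arbitrarily bad under misspecification \cite{kolter}, and sharp guarantees are known in terms of the inverse of the whitened LSTD matrix \cite{ajs,mpw,pkbk}. These results do not determine the effect of a random projection. The counterexamples choose the subspace adversarially, and the guarantees depend on the inverse of the projected matrix, which they leave uncontrolled. Pan et al.\ \cite{paw} observed experimentally that projecting the features introduces bias. Asymptotic formulas are available for regularized on-policy LSTD with random features \cite{bbff} and for sketches of positive semidefinite matrices \cite{lpjbt}.

Two results in numerical linear algebra are also close. Nakatsukasa and Park \cite{np} show that inverting a Gaussian compression of a symmetric indefinite matrix can be unstable, and they analyze a truncated variant under rapid spectral decay. Chen and Meurant \cite{cm} show that on Krylov subspaces the best Galerkin residual up to step $k$ is within a sharp factor $\sqrt{k+1}$ of the optimal one. Their proof uses identities particular to Krylov subspaces. We know of no earlier bound on the off-policy error of LSTD($\lambda$)-RP in terms of the unprojected problem when its matrix is indefinite.

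In this paper we find the worst-case order of that error. The contributions are of two kinds.

\emph{Algorithm}: We add a selection step to LSTD($\lambda$)-RP. It solves the leading subsystems of orders between $d-\sqrt d$ and $d$ and returns the shortest solution. It has no tuning parameter and needs no further pass over the data.

\emph{Theoretical Analysis}: Let $p$ be the probability that the behavior policy takes the target action. Let $K$ be the condition number defined in (\ref{eq:K}), which on-policy is at most $(1-\lambda\gamma)/(1-\gamma)$. For $p>\gamma^2$, a known contraction argument extends (\ref{eq:on}). For every $p<\gamma^2$ and $\lambda<1$ we prove the following.
\begin{enumerate}[1)]
\item At a prescribed dimension $d$, no bound in terms of $m$, $K$, $d$ and $D$ holds in general.
\item Even if an oracle picks the best dimension in $[d/2,d]$, the error can be of order $m\sqrt{\min\{K,d\}}$. Both lower bounds hold for every data-independent real projection.
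\item The selection step attains this order on every problem, and Tikhonov regularization of the same projected system attains $m\sqrt{(1+K)/d}$.
\end{enumerate}
The main difficulty in the upper bound is that the LSTD matrix is neither symmetric nor definite, so nothing keeps its compressions away from singularity. Theorem~\ref{thm:window} overcomes this without any assumption on the matrix.

\section{Background}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. The letters $c,C$ denote positive absolute constants, and $c_0,C_0$ denote positive constants depending only on $(\gamma,\lambda,p)$. Their values may change from line to line.

\subsection{Value Functions}

Consider a finite MDP with state space $\mathcal X$ and discount factor $\gamma\in(0,1)$. A deterministic target policy has transition matrix $P$, reward vector $r$ and value function $V=(I-\gamma P)^{-1}r$. The data come from a behavior policy that takes the target action with probability at least $p\in(0,1]$ in each state. Its chain is ergodic with stationary distribution $\mu$. We put $D_\mu=\operatorname{diag}(\mu)$ and $\|f\|_\mu^2=f^TD_\mu f$. The case $p=1$ is on-policy learning.

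The feature vectors $\phi(x)\in\R^D$ are the rows of $\Phi$. Their Gram matrix is $\Sigma=\Phi^TD_\mu\Phi$, and $L_\phi=\max_x\|\phi(x)\|$. We call all these data a \emph{$p$-problem}. It is \emph{realizable} if $V$ lies in the column space $\mathcal F$ of $\Phi$.

\subsection{Off-Policy LSTD(\texorpdfstring{$\lambda$}{lambda})}

For $\lambda\in[0,1]$ let
\begin{equation}\label{eq:L}
\mathcal L=(I-\gamma P)(I-\lambda\gamma P)^{-1}=I-(1-\lambda)\gamma\sum_{i\ge0}(\lambda\gamma)^iP^{i+1}.
\end{equation}
With importance-weighted traces, the matrix and vector computed by LSTD($\lambda$) converge almost surely \cite{yu} to
\[
A=\Phi^TD_\mu\mathcal L\Phi,\qquad b=\Phi^TD_\mu(I-\lambda\gamma P)^{-1}r=\Phi^TD_\mu\mathcal LV .
\]
We study the approximation error, which depends only on these limits.

\begin{assumption}\label{as}
The matrix $A$ is invertible.
\end{assumption}

Let $\alpha=A^{-1}b$, $V_{\mathcal F}=\Phi\alpha$ and $m=L_\phi\|\alpha\|$. In a realizable problem $V_{\mathcal F}=V$, and $m$ is the quantity $m(\Pi_{\mathcal F}V)$ of \cite{lxz}. We measure the conditioning of the unprojected problem by
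\begin{equation}\label{eq:K}
K=\max_{x\ne0}\frac{x^T\Sigma x}{\|x\|\,\|Ax\|}.
\end{equation}
The rows of $\mathcal L\Phi$ have norm at most $2L_\phi$ by (\ref{eq:L}). Hence
\begin{equation}\label{eq:nuc}
\tr\Sigma\le L_\phi^2,\qquad \|A\|_*\le2L_\phi^2 .
\end{equation}

\subsection{LSTD(\texorpdfstring{$\lambda$}{lambda})-RP}

Let $d<D$ and let $H\in\R^{d\times D}$ have independent $\mathcal N(0,1)$ entries. The variance $1/d$ used in \cite{lxz} gives the same value estimates. Let $H_j$ consist of the first $j$ rows of $H$. LSTD($\lambda$)-RP in dimension $j$ uses the features $H_j\phi$ and solves
\begin{equation}\label{eq:rp}
H_jAH_j^T\theta=H_jA\alpha .
\end{equation}
Let $\theta_j$ be the solution of least norm and $V_j=\Phi H_j^T\theta_j$. If there is no solution, the norm of $\theta_j$ and the error of $V_j$ are taken to be infinite.

The next lemma combines the argument of \cite{tvr} with the exploration condition of Bertsekas and Yu \cite{by}. We include it for comparison and prove it in Appendix~\ref{app:easy}.

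\begin{lemma}\label{lem:easy}
Let $p>\gamma^2$, $\gamma'=\gamma/\sqrt p$ and $K_p=(1-\lambda\gamma')/(1-\gamma')$. Under Assumption~\ref{as}, every $p$-problem has $K\le K_p$. If it is realizable, then $\E\|V-V_d\|_\mu^2\le2K_pm^2/d$.
\end{lemma}

\section{Algorithm}

The system (\ref{eq:rp}) for $j<d$ is a leading subsystem of the system for $d$. A single run of LSTD($\lambda$)-RP therefore provides all of them, and Algorithm~\ref{alg} chooses among the largest ones.

\begin{algorithm}[h]
\caption{LSTD($\lambda$)-RP with Dimension Selection}\label{alg}
\emph{Input}: the projected matrix $HAH^T$ and vector $Hb$\;
\For{$j=\lceil d-\sqrt d\rceil,\dots,d$}{
compute the least-norm solution $\theta_j$ of the leading $j\times j$ subsystem, if it is consistent\;}
\emph{Output}: an index $j^*$ minimizing $\|\theta_j\|$, and $V_{j^*}=\Phi H_{j^*}^T\theta_{j^*}$\;
\end{algorithm}

The output is still an exact LSTD($\lambda$) fixed point in a random feature space. To measure the cost of insisting on a fixed point, we also consider the Tikhonov estimate
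\begin{equation}\label{eq:tik}
V^\eta=\Phi H^T\theta^\eta,\qquad
\theta^\eta=\arg\min_{\theta}\ \|HAH^T\theta-Hb\|^2+\eta^2\|\theta\|^2 .
\end{equation}
Penalized residuals of this kind were studied for unprojected LSTD by Pires and Szepesv\'ari \cite{ps}.

\section{Theoretical Analysis}

We first show that Algorithm~\ref{alg} finds a short solution. We then give the lower bounds and the matching upper bound.

\subsection{Existence of a Bounded Solution}

\begin{theorem}\label{thm:window}
Let $A$ be any real $D\times D$ matrix, and let $\alpha\in\R^D$, $4\le d<D$ and $\delta\in(0,1)$. With probability at least $1-\delta$, there is an integer $j\in[d-\sqrt d,d]$ for which (\ref{eq:rp}) has a solution with
\[
\|\theta\|\le(C/\delta)^{10}\|\alpha\| .
\]
\end{theorem}

The bound does not depend on $A$, $d$ or $D$. In the proof (Appendix~\ref{app:window}) we condition on everything except $H\alpha$. Then $\theta_d$ is an affine function of a Gaussian vector divided by a quadratic polynomial $q$. For symmetric $A$ the numerator is, up to sign, half the gradient of $q$, and anticoncentration suffices. A similar comparison of a polynomial with its gradient appears in \cite{kane}. In general the numerator can be much larger than the gradient. We show that in this case deleting a suitable number of rows of $H$ adds a large term to the denominator.

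\subsection{Approximation Error Lower Bounds}

Both constructions use the following lemma, proved in Appendix~\ref{app:real}. It shows that once $p<\gamma^2$, eligibility traces impose no sign or symmetry constraint on $A$.

\begin{lemma}\label{lem:real}
Let $\lambda\in[0,1)$ and $0<p<\gamma^2$. Let $\Lambda$ be a positive diagonal $D\times D$ matrix, and let $B$ be a $D\times D$ matrix whose absolute row and column sums are at most $4$. For every $\alpha\in\R^D$ there is a $p$-problem with $V=\Phi\alpha$ and
\[
A=\Lambda^{1/2}B\Lambda^{1/2},\qquad c_0\Lambda\preceq\Sigma\preceq C_0\Lambda,\qquad L_\phi^2\le C_0\tr\Lambda .
\]
\end{lemma}

The first lower bound concerns a prescribed dimension.

\begin{theorem}\label{thm:parity}
Let $\lambda\in[0,1)$, $0<p<\gamma^2$, $D\ge2$, $\Gamma>0$ and $\delta\in(0,1)$. There is a realizable $p$-problem with $D$ features, $m>0$, $K\le C_0$ and $A+A^T\succ0$ with the following property. For every $1\le d<D$ with $D-d$ odd, with probability at least $1-\delta$,
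\[
\|V-V_d\|_\mu\ge\Gamma m .
\]
If $D$ is even, $A$ is a multiple of an orthogonal matrix and $\Sigma$ has condition number at most $C_0$.
\end{theorem}

Since $A+A^T\succ0$, every projected system here has a unique solution, which is a stable equilibrium of the mean TD dynamics. The error is large because skew-symmetric matrices of odd order are singular. The same fact causes the classical breakdown of Arnoldi's method \cite{brown}. The proof is in Appendix~\ref{app:parity}.

A parity obstruction can be avoided by changing $d$ by one. The next theorem shows that changing $d$ by up to a factor of two does not recover (\ref{eq:on}).

\begin{theorem}\label{thm:lower}
Let $\lambda\in[0,1)$, $0<p<\gamma^2$ and $\delta\in(0,1)$. There is $d_0(\delta)$ such that for all $d\ge d_0(\delta)$, $D\ge2d^2$ and $\kappa\in[1,d]$, some realizable $p$-problem with $D$ features, $m>0$ and $K\le C_0\kappa$ satisfies
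\[
\min_{d/2\le j\le d}\|V-V_j\|_\mu\ge c_0\,\delta\,m\sqrt\kappa
\quad\text{and}\quad
\min_{d/2\le j\le d}\|\theta_j\|\ge c\,\delta\|\alpha\|
\]
with probability at least $1-\delta$. Moreover $\Sigma\succeq c_0(L_\phi^2/D)I$ and $\|V\|_\mu\ge c_0m\sqrt{\kappa/d}$.
\end{theorem}

For $\kappa=1$ the problem is well conditioned, yet the error does not decrease with $d$. For $\kappa=d$ the norm of $V$ is of order $m$. The random feature space then contains an approximation with relative error $O(d^{-1/2})$, by (\ref{eq:best}), while the LSTD($\lambda$) fixed point in that space has relative error $\Omega(d^{1/2})$. The bound on $\|\theta_j\|$ shows that Theorem~\ref{thm:window} is sharp for fixed $\delta$.

The construction (Appendix~\ref{app:lower}) uses three known effects. After projection, many weak features act as a ridge term whose strength depends on $j$ \cite{lpjbt}. Off-policy, a ridge term can cancel a negative eigenvalue of $A$ \cite{mk}. Finally, a Jordan block is almost singular under a whole interval of shifts \cite{te}. A block of order $\log d$ therefore produces the cancellation for all $j\in[d/2,d]$ at once, and it is itself well conditioned.

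\medskip\noindent\emph{Remark 1:} Theorems~\ref{thm:parity} (for a given $d$) and~\ref{thm:lower} hold for every distribution of a real rank-$d$ matrix $H$ that is fixed before the problem. Replace $\phi$ by $O\phi$, with $O$ a uniformly random orthogonal matrix. This preserves $m$ and $K$. The estimates depend only on the nested row spaces of $HO$, which are distributed as in the Gaussian case. By averaging, the error bounds hold for some fixed $O$.

\subsection{Approximation Error Upper Bounds}

Write $\tau_d(X)=\sum_{i>d/8}\sigma_i(X)$. The next theorem, proved in Appendix~\ref{app:upper}, holds for every $p$ and $\lambda$ and does not require realizability.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as} hold, and let $\delta\in(0,1)$ and $C\log(2/\delta)\le d<D$. With probability at least $1-\delta$ the following hold.
\begin{enumerate}[(a)]
\item The output of Algorithm~\ref{alg} satisfies
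\begin{align*}
\|V_{\mathcal F}-V_{j^*}\|_\mu
&\le C\delta^{-10}\|\alpha\|\sqrt{\min\{\tau_d(\Sigma)+K\tau_d(A),\ d\tr\Sigma\}}\\
&\le C\delta^{-10}\,m\sqrt{\min\{1+2K,\ d\}} .
\end{align*}
\item For every $\eta\ge\tau_d(A)$, the estimate (\ref{eq:tik}) satisfies
\[
\|V_{\mathcal F}-V^\eta\|_\mu\le C\|\alpha\|\sqrt{(\tau_d(\Sigma)+K\eta)/d}.
\]
For $\eta=2L_\phi^2$ this is at most $Cm\sqrt{(1+2K)/d}$.
\end{enumerate}
\end{theorem}

\noindent\emph{Remark 2:} The factor $\delta^{-10}$ can be removed by repetition. Draw $\lceil\log_2(2/\delta)\rceil$ independent projections and keep the shortest solution found. Theorem~\ref{thm:window}, applied to each projection with failure probability $1/2$, bounds its norm by $C\|\alpha\|$ with probability at least $1-\delta/2$. The rest of the proof is unchanged, apart from a union bound over the projections.

\subsection{Worst-Case Error}

Theorems~\ref{thm:parity}--\ref{thm:upper} with $\delta=1/4$ give the following corollary.

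\begin{corollary}\label{cor}
Fix $\gamma\in(0,1)$, $\lambda\in[0,1)$ and $0<p<\gamma^2$. Let $d\ge C$ and $\kappa\ge C_0$. Take suprema over all realizable $p$-problems with $D>d$, $m>0$ and $K\le\kappa$, and medians over $H$. Then
\begin{align*}
&\sup\operatorname{med}\frac{\|V-V_d\|_\mu}{m}=\infty,\\
&\sup\operatorname{med}\min_{d/2\le j\le d}\frac{\|V-V_j\|_\mu}{m}
\ \asymp\ \sup\operatorname{med}\frac{\|V-V_{j^*}\|_\mu}{m}
\ \asymp\ \sqrt{\min\{\kappa,d\}},
\end{align*}
with constants depending only on $(\gamma,\lambda,p)$.
\end{corollary}

We draw three conclusions.
\begin{enumerate}[1)]
\item Compared to on-policy learning, the rate $d^{-1/2}$ persists for $p>\gamma^2$ and is lost for $p<\gamma^2$. No trace parameter $\lambda<1$ moves this threshold. For $\gamma=0.99$, it suffices that the behavior policy deviates on two percent of the steps.
\item Compared to unprojected LSTD($\lambda$), which has zero approximation error on all our examples, the projection introduces an error that more data cannot remove. The projected systems in the examples are almost surely nonsingular, so the sample-based estimates converge to the $V_j$.
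\item Compared to the regularized estimate, an exact fixed point loses a factor of order at least $\sqrt d$ on the problems of Theorem~\ref{thm:lower}. Fixed points still converge under spectral decay. If $\sigma_i(\Sigma)$ and $\sigma_i(A)$ are $O(i^{-a})$ with $a>1$, then Theorem~\ref{thm:upper}(a) gives error $O(\|\alpha\|\sqrt{1+K}\,d^{(1-a)/2})$ for every behavior policy.
\end{enumerate}

\section{Conclusion and Future Work}

The approximation guarantee of LSTD($\lambda$)-RP extends off-policy down to the threshold $p=\gamma^2$ and fails below it. There the worst-case error is infinite at a prescribed dimension, and has order $m\sqrt{\min\{K,d\}}$ when the dimension may be selected.

Three questions remain: (1) whether a window of bounded length suffices in Theorem~\ref{thm:window}, and what the best power of $\delta$ is; (2) what happens at $p=\gamma^2$, and how the constants behave near it; (3) how large the estimation error of Algorithm~\ref{alg} is on a finite off-policy trajectory.

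\section*{Appendix}
\appendix

\section{Preparations}

We use two published facts.

\begin{fact}[\cite{cw}]\label{f:cw}
Let $f$ be a nonzero real polynomial of degree at most $k$ in independent standard Gaussian variables. For every $\epsilon>0$,
$\mathbb P\{|f|\le\epsilon(\E f^2)^{1/2}\}\le Ck\epsilon^{1/k}$.
\end{fact}

\begin{fact}[\cite{ds}, Theorem II.13; \cite{hmt}, Section 10]\label{f:g}
\leavevmode
\begin{enumerate}[(i)]
\item Let $n\ge k$ and $t>0$. With probability at least $1-2e^{-t^2/2}$, all $k$ singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$.
\item For a fixed matrix $Z$ with $D$ columns, put $[Z]=\|Z\|_F+2\sqrt d\|Z\|$. Then $\|ZH^T\|\le[Z]$ with probability at least $1-e^{-d/2}$.
\end{enumerate}
\end{fact}

\section{Proof of Lemma \ref{lem:easy}}\label{app:easy}

\begin{proof}
The behavior transition matrix dominates $pP$ entrywise, so $\mu^TP\le\mu^T/p$. Jensen's inequality gives $\|Pf\|_\mu\le\|f\|_\mu/\sqrt p$. By (\ref{eq:L}),
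\[
\|I-\mathcal L\|_\mu\le\rho:=\frac{(1-\lambda)\gamma'}{1-\lambda\gamma'}=1-\frac1{K_p}.
\]
Hence $x^TAx\ge x^T\Sigma x/K_p$. This gives $K\le K_p$ and shows that (\ref{eq:rp}) almost surely has a unique solution.

Let $\Pi_{\mathcal G}$ be the $\mu$-orthogonal projection onto the column space of $\Phi H^T$. Equation (\ref{eq:rp}) says that $\Pi_{\mathcal G}\mathcal L(V-V_d)=0$. Thus
\[
V-V_d=(V-\Pi_{\mathcal G}V)+\Pi_{\mathcal G}(I-\mathcal L)(V-V_d).
\]
The two terms are orthogonal, so $(1-\rho^2)\|V-V_d\|_\mu^2\le\|V-\Pi_{\mathcal G}V\|_\mu^2$. Note that $1-\rho^2\ge1/K_p$. Finally, whenever $V=\Phi\alpha$,
\begin{equation}\label{eq:best}
\E\|V-\Pi_{\mathcal G}V\|_\mu^2\le\E\big\|\Phi(\alpha-\tfrac1dH^TH\alpha)\big\|_\mu^2
=\frac{\|\alpha\|^2\tr\Sigma+\alpha^T\Sigma\alpha}{d}\le\frac{2m^2}{d}.
\end{equation}
\end{proof}

\section{Proof of Theorem \ref{thm:window}}\label{app:window}

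\begin{proof}
We may assume $\|\alpha\|=1$. Put
\[
g=-H\alpha,\qquad H'=H(I-\alpha\alpha^T),\qquad \bar H=\begin{pmatrix}\alpha^T\\ H'\end{pmatrix}.
\]
Then $g\sim\mathcal N(0,I_d)$ is independent of $H'$, and $H=(-g,\ I_d)\bar H$. Since $d<D$, the matrix $\bar H$ has rank $d+1$ almost surely.

\medskip\noindent\emph{\textbf{Step 1:} Reduce to the case where $\bar HA\bar H^T$ is almost surely invertible.}

For each $\bar H$ of full rank, $\det(\bar H(A+\epsilon I)\bar H^T)$ is a nonzero polynomial in $\epsilon$. By Fubini's theorem there are $\epsilon_i\to0$ for which this determinant is almost surely nonzero. Suppose the theorem holds for each $A+\epsilon_iI$. Then with probability at least $1-\delta$ its conclusion holds for infinitely many $i$. Along a subsequence, $j$ is constant and the solutions converge. Their limit solves (\ref{eq:rp}) for $A$ and obeys the same bound.

\medskip\noindent\emph{\textbf{Step 2:} Find a formula for the solutions.}

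Write
\[
W=(\bar HA\bar H^T)^{-1}=\begin{pmatrix}w_0&v'^T\\ v&W_1\end{pmatrix},\qquad z=\begin{pmatrix}1\\ g\end{pmatrix},
\]
where $W_1$ is $d\times d$, and set
\[
q=z^TWz,\qquad u=v+W_1g,\qquad u'=v'+W_1^Tg .
\]
The gradient of $q$ with respect to $g$ is $\nabla q=u+u'$.

Let $Y\in\R^{d\times k}$, where $k=0$ is allowed, and put $a=Y^Tu$. Suppose that $t\in\R$ and $\xi\in\R^k$ satisfy
\begin{equation}\label{eq:cond}
Y^TW_1Y\xi=ta,\qquad \Delta:=tq+a^T\xi-(Y^T\nabla q)^T\xi\ne0 .
\end{equation}
We claim that
\begin{equation}\label{eq:theta}
\theta=-(tu-W_1Y\xi)/\Delta
\end{equation}
satisfies
\begin{equation}\label{eq:claim}
Y^T\theta=0,\qquad HA(\alpha-H^T\theta)\in\operatorname{range}Y .
\end{equation}
The first relation is immediate from (\ref{eq:cond}). For the second, let
\[
\bar z=tz-\begin{pmatrix}0\\ Y\xi\end{pmatrix},\qquad x=W\bar z/\Delta .
\]
The last $d$ coordinates of $x$ equal $-\theta$. Also $z^Tx=(tq-u'^TY\xi)/\Delta=1$, so the first coordinate is $1+g^T\theta$. Hence $\bar H^Tx=\alpha-H^T\theta$, and
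\[
HA(\alpha-H^T\theta)=(-g,\ I_d)W^{-1}x=(-g,\ I_d)\bar z/\Delta=-Y\xi/\Delta .
\]

Now draw $y_1,\dots,y_d\sim\mathcal N(0,I_d)$ independently of each other and of $H$. Gram--Schmidt gives an orthogonal matrix $O$ whose last $k$ rows span the same space as $y_1,\dots,y_k$, for every $k$. The matrix $OH$ has the law of $H$, so it suffices to prove the theorem for $OH$. If (\ref{eq:claim}) holds with $Y=(y_1,\dots,y_k)$, then the last $k$ coordinates of $O\theta$ vanish, and the first $d-k$ solve (\ref{eq:rp}) for $OH$ with $j=d-k$. It remains to choose $k\le\sqrt d$, $t$ and $\xi$ so that (\ref{eq:theta}) is short.

\medskip\noindent\emph{\textbf{Step 3:} Define a good event.}

Condition on $H'$, which fixes $W$. Expectations below are over $g$ and the $y_i$. Let $S=(W_1+W_1^T)/2$ and
\[
R^2=\E\|u\|^2=\|v\|^2+\|W_1\|_F^2,\qquad Q^2=\E q^2,\qquad T=\tr W_1 .
\]
We have $R>0$ because $W$ is invertible, and $|T|\le\sqrt d\,R$. Since $\operatorname{Var}q=\|v+v'\|^2+2\|S\|_F^2$,
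\[
\E\|\nabla q\|^2=\|v+v'\|^2+4\|S\|_F^2\le2Q^2 .
\]
Fix $s\ge72$ and let
\[
k=\max\{1,\lfloor|T|/(2sR)\rfloor\}\le\sqrt d,\qquad Y=(y_1,\dots,y_k),\qquad a=Y^Tu .
\]
Then $\E\|a\|^2=kR^2$, $\E\|W_1Y\|_F^2\le kR^2$, $\E\|Y^T\nabla q\|^2\le2kQ^2$, and
\[
\E\|Y^TW_1Y-TI_k\|_F^2=2k\|S\|_F^2+k(k-1)\|W_1\|_F^2\le2k^2R^2 .
\]
By Markov's inequality, each of the following fails with probability at most $2/s^2$:
\begin{equation}\label{eq:up}
\begin{gathered}
\|u\|\le sR,\qquad |q|\le sQ,\qquad \|a\|\le s\sqrt kR,\qquad \|W_1Y\|\le s\sqrt kR,\\
\|Y^T\nabla q\|\le s\sqrt kQ,\qquad \|Y^TW_1Y-TI_k\|\le skR .
\end{gathered}
\end{equation}
The polynomials $q$ and $\|a\|^2$ have degrees at most $2$ and $4$, and $(\E\|a\|^4)^{1/2}\ge kR^2$. By Fact~\ref{f:cw}, each of
\begin{equation}\label{eq:low}
|q|\ge Q/s^2,\qquad \|a\|^2\ge kR^2/s^4
\end{equation}
fails with probability at most $C/s$. The first is trivial if $Q=0$. Taking $s=C/\delta$ with $C$ large, (\ref{eq:up}) and (\ref{eq:low}) hold together with probability at least $1-\delta$.

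\medskip\noindent\emph{\textbf{Step 4:} Bound $\|\theta\|$ on this event.}

\emph{Case 1: $Q>R/s^7$.} Delete no rows, that is, use (\ref{eq:theta}) with an empty $Y$ and $t=1$. Then $\|\theta\|=\|u\|/|q|\le s^3R/Q\le s^{10}$.

\emph{Case 2: $Q\le R/s^7$ and $|T|<2sR$.} Here $k=1$. Take $t=y_1^TW_1y_1$ and $\xi=a$. The first condition in (\ref{eq:cond}) holds, and $|t|\le3sR$. Therefore
\[
\Delta\ge a^2-|t||q|-|a|\,|y_1^T\nabla q|\ge\frac{R^2}{s^4}-4s^2RQ\ge\frac{R^2}{2s^4}.
\]
The numerator in (\ref{eq:theta}) has norm at most $4s^2R^2$, so $\|\theta\|\le8s^6$.

\emph{Case 3: $Q\le R/s^7$ and $|T|\ge2sR$.} Here $2skR\le|T|\le4skR$. Hence $X=Y^TW_1Y/T$ satisfies $\|X-I_k\|\le1/2$. Take $t=1$ and $\xi=X^{-1}a/T$. Then
\[
\frac{2\|a\|}{3|T|}\le\|\xi\|\le\frac{2\|a\|}{|T|}\le\frac1{\sqrt k},
\]
and
\[
|a^T\xi|=|T|\,\xi^TX\xi\ge\frac{|T|\,\|\xi\|^2}{2}\ge\frac{2\|a\|^2}{9|T|}\ge\frac{R}{18s^5}.
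\]
It follows that $|\Delta|\ge R/(18s^5)-2sQ\ge R/(36s^5)$. The numerator in (\ref{eq:theta}) has norm at most $2sR$, so $\|\theta\|\le72s^6$.

In all three cases $\|\theta\|\le s^{10}$.
\end{proof}

\section{Proof of Lemma \ref{lem:real}}\label{app:real}

\begin{proof}
\emph{\textbf{Step 1:} Define the MDP.}

A state is a pair $(h,\omega)$, with a counter $h\in\{0,\dots,n\}$ and a label $\omega\in\{-1,1\}^D$. The integer $n$ is chosen in Step 2. The target action leads to $(\min\{h+1,n\},\omega)$. The only other action leads to $(0,\omega')$ with $\omega'$ uniform. The behavior policy takes the target action with probability $p$. Its chain is ergodic, and $\mu$ is the product of the uniform law on labels and
\[
\nu(h)=(1-p)p^h\quad(h<n),\qquad \nu(n)=p^n .
\]
The operators $P$ and $\mathcal L$ act only on the counter. For functions of the counter put $\beta(f,f')=\langle f,\mathcal Lf'\rangle_\nu$.

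\medskip\noindent\emph{\textbf{Step 2:} Show that $\beta$ is indefinite and not symmetric.}

We have $\beta(1,1)=(1-\gamma)/(1-\lambda\gamma)>0$. Let $f(h)=p^{-h/2}$ for $h<n$ and $f(n)=0$. Then $\langle f,P^if\rangle_\nu=(1-p)p^{-i/2}(n-i)_+$. With $\gamma'=\gamma/\sqrt p>1$, equation (\ref{eq:L}) gives
\[
\frac{\beta(f,f)}{(1-p)n}=1-(1-\lambda)\gamma'\sum_{i\ge0}(\lambda\gamma')^i\Big(1-\frac{i+1}{n}\Big)_+ .
\]
As $n\to\infty$, the subtracted term increases to $(1-\lambda)\gamma'\sum_i(\lambda\gamma')^i\in[\gamma',\infty]$. Fix $n$, depending only on $(\gamma,\lambda,p)$, such that $\beta(f,f)<0$.

For the indicators of $h=0$ and $h=1$ we have $\beta(1_0,1_1)<0=\beta(1_1,1_0)$. So the antisymmetric part of $\beta$ is nonzero on a dense set of pairs. After a small perturbation, the pair $(1,f)$ spans a plane on which $\beta$ is both indefinite and not symmetric. An indefinite quadratic form on a plane has a basis of null vectors. We thus obtain linearly independent $f_1,f_2$ such that $\beta_{ik}=\beta(f_i,f_k)$ satisfy
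\[
\beta_{11}=\beta_{22}=0,\qquad\beta_{12}+\beta_{21}\ne0,\qquad\beta_{12}-\beta_{21}\ne0 .
\]

\noindent\emph{\textbf{Step 3:} Define the features and rewards.}

Let
\[
Z=\frac{\beta_{21}B-\beta_{12}B^T}{\beta_{21}^2-\beta_{12}^2},\qquad
\phi(h,\omega)=\Lambda^{1/2}\big(f_1(h)\,\omega+f_2(h)\,Z\omega\big).
\]
Since $\E\,\omega\omega^T=I$, we get $A=\Lambda^{1/2}(\beta_{12}Z^T+\beta_{21}Z)\Lambda^{1/2}=\Lambda^{1/2}B\Lambda^{1/2}$.

The absolute row and column sums of $Z$ are at most $C_0$. Hence $\|Z\|\le C_0$ and $\phi_i^2\le C_0\Lambda_{ii}$, which gives the bound on $L_\phi$. For $y=\Lambda^{1/2}x$,
\[
x^T\Sigma x=\E_\omega\big\|(y^T\omega)f_1+(y^TZ\omega)f_2\big\|_\nu^2 .
\]
As $f_1,f_2$ are linearly independent, this lies between $c_0$ and $C_0$ times $\|y\|^2+\|Z^Ty\|^2$. The bounds on $\Sigma$ follow. Finally, the reward $r=(I-\gamma P)\Phi\alpha$ gives $V=\Phi\alpha$.
\end{proof}

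\section{Proof of Theorem \ref{thm:parity}}\label{app:parity}

\begin{proof}
\emph{\textbf{Step 1:} Define the problem.}

Let $J$ be block diagonal with $\lfloor D/2\rfloor$ blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, followed by a single zero if $D$ is odd. For $\epsilon\in(0,1]$ let $A=(J+\epsilon I)^{-1}$. Its $2\times2$ blocks are $(1+\epsilon^2)^{-1}\left(\begin{smallmatrix}\epsilon&-1\\1&\epsilon\end{smallmatrix}\right)$, and for odd $D$ its last entry is $1/\epsilon$. Thus $A+A^T\succ0$, and for even $D$ the matrix $A$ is a multiple of an orthogonal matrix.

Let $\Lambda=I$, except that $\Lambda_{DD}=1/\epsilon$ if $D$ is odd. Apply Lemma~\ref{lem:real} with $B=\Lambda^{-1/2}A\Lambda^{-1/2}$ and a unit vector $\alpha$ chosen below. Since $\|\Lambda x\|\le\sqrt2\|Ax\|$, we have $K\le C_0$. Also $\Sigma\succeq c_0I$ and $m^2\le C_0(D+1/\epsilon)$, and $\Sigma\preceq C_0I$ for even $D$.

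\medskip\noindent\emph{\textbf{Step 2:} Bound the error from below.}

Let $D-d$ be odd. The compression of $J$ to $\ker H$ is skew-symmetric of odd order, hence singular. So there is a unit vector $\xi\in\ker H$ with $J\xi\perp\ker H$. Let
\[
\sigma=\min\{\|Jx\|:x\in\ker H,\ \|x\|=1\}.
\]
Almost surely $\sigma>0$, because $\ker J$ is a fixed space of dimension at most one. Neither $\xi$ nor $\sigma$ depends on $\epsilon$ or $\alpha$. By Fubini's theorem we can fix $\alpha$ such that $\xi^T\alpha\ne0$ almost surely, for each of the finitely many $d$.

Let $e=\alpha-H^T\theta_d$. Then $Ae\in\ker H$ and $e=(J+\epsilon I)Ae$, so
\[
\xi^T\alpha=\xi^Te=-(J\xi)^TAe+\epsilon\,\xi^TAe=\epsilon\,\xi^TAe .
\]
Hence $\|Ae\|\ge|\xi^T\alpha|/\epsilon$. Moreover $\|e\|^2=\|JAe\|^2+\epsilon^2\|Ae\|^2\ge\sigma^2\|Ae\|^2$. Therefore
\[
\frac{\|V-V_d\|_\mu}{m}\ge\frac{c_0\,\sigma\,|\xi^T\alpha|}{\sqrt{\epsilon^2D+\epsilon}} .
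\]
The right side tends to infinity almost surely as $\epsilon\to0$. A sufficiently small $\epsilon$ proves the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
\emph{\textbf{Step 1:} Define the problem.}

Let $\ell=\lceil\log_2d\rceil$ and $D'=D-\ell\ge d^2$. Let $S$ be the shift on $\R^\ell$, so that $(Sw)_i=w_{i-1}$ with $w_0=0$. Put $M=\frac34I+\frac12S$ and
\[
A=\Big(-\frac1dM^{-1}\Big)\oplus\frac1{D'}I_{D'},\qquad
\Lambda=\frac1d\operatorname{diag}(\kappa,1,\dots,1,\kappa)\oplus\frac1{D'}I_{D'} .
\]
Let $\alpha=\mathbf e_1$ be the first coordinate vector. The matrix $M^{-1}=\frac43\sum_i(-\frac23S)^i$ has absolute row and column sums at most $4$. So does $B=\Lambda^{-1/2}A\Lambda^{-1/2}$, and Lemma~\ref{lem:real} applies.

Since $\tr\Lambda\le4$, we have $m=L_\phi\le C_0$. Since $\|M\|\le5/4$, we have $\|\Lambda x\|\le\frac54\kappa\|Ax\|$ and so $K\le C_0\kappa$. The last two claims of the theorem follow from $\Lambda\succeq I/D$ and $\Lambda_{11}=\kappa/d$.

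Split $H_j=(X_j,Y_j)$ after column $\ell$, and let $\Omega_j=Y_jY_j^T/D'$. The polynomial $\det(H_jAH_j^T)$ is nonzero, as one sees by taking $X_j=0$. Hence (\ref{eq:rp}) almost surely has a unique solution.

\medskip\noindent\emph{\textbf{Step 2:} Reduce to a system of order $\ell$.}

Fix $j\in[d/2,d]$. Let $x=\mathbf e_1-X_j^T\theta_j$ be the first block of $\alpha-H_j^T\theta_j$, and let $w=-M^{-1}x$. Equation (\ref{eq:rp}) reads $X_jw/d=\Omega_j\theta_j$. Eliminating $\theta_j$ gives $(X_j^T\Omega_j^{-1}X_j/d-M)w=\mathbf e_1$. Equivalently,
\begin{equation}\label{eq:small}
(\rho I-S+E_j)w=2\mathbf e_1,
\end{equation}
where
\[
\rho=\frac{2j}{d}-\frac32\in\Big[-\frac12,\frac12\Big],\qquad E_j=\frac2d\big(X_j^T\Omega_j^{-1}X_j-jI\big).
\]
Put $u=(1,\rho,\dots,\rho^{\ell-1})^T$ and $v=(\rho^{\ell-1},\dots,\rho,1)^T$. Both have norm at most $6/5$.

\medskip\noindent\emph{\textbf{Step 3:} Bound $E_j$ for all $j$ at once.}

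Write $E_j=E_j'+E_j''$ with
\[
E_j'=\tfrac2d(X_j^TX_j-jI),\qquad E_j''=\tfrac2dX_j^T(\Omega_j^{-1}-I)X_j .
\]
By Fact~\ref{f:g}(i), with probability at least $1-4e^{-d/2}$ we have $\|X_d\|\le3\sqrt d$, and the singular values of $Y_d/\sqrt{D'}$ lie within $2/\sqrt d$ of $1$. Each $\Omega_j$ is a principal submatrix of $\Omega_d$. So on this event $\|E_j''\|\le C/\sqrt d$ for all $j$.

Each entry of $E'_j$ is a martingale in $j$. By Doob's inequality, $\zeta_{ik}=\max_{j\le d}|(E_j')_{ik}|$ satisfies $\E\zeta_{ik}^2\le32/d$. For all $j\in[d/2,d]$,
\[
\|E_j'\|^2\le\sum_{i,k}\zeta_{ik}^2,\qquad |u^TE_j'v|\le\sum_{i,k}2^{-(i-1)}2^{-(\ell-k)}\zeta_{ik}.
\]
The right sides have expectations at most $32\ell^2/d$ and $C/\sqrt d$. Apply Markov's inequality, and note that $\ell^2/d=o(d^{-1/2})$. For $d\ge d_0(\delta)$, with probability at least $1-\delta$, all $j\in[d/2,d]$ satisfy
\begin{equation}\label{eq:E}
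\|X_j\|\le3\sqrt d,\qquad \|E_j\|^2\le\frac1{\sqrt d}\le\frac1{100},\qquad |u^TE_jv|\le\frac{C}{\delta\sqrt d}.
\end{equation}

\noindent\emph{\textbf{Step 4:} Bound the error from below.}

Assume (\ref{eq:E}). Rows $2,\dots,\ell$ of (\ref{eq:small}) say that $w_{i-1}=\rho w_i+(E_jw)_i$. The vector $w'=w-w_\ell v$ has $w'_\ell=0$ and $w'_{i-1}=\rho w'_i+(E_jw)_i$. Hence $\|w'\|\le2\|E_j\|\|w\|\le\|w\|/5$. It follows that
\[
\|w\|\le\tfrac32|w_\ell|,\qquad\|w'\|\le3\|E_j\|\,|w_\ell| .
\]
Multiply (\ref{eq:small}) by $u^T$. The sum $u^T(\rho I-S)w$ telescopes to $\rho^\ell w_\ell$, and $|\rho|^\ell\le1/d$. Thus
\[
2=\rho^\ell w_\ell+w_\ell\,u^TE_jv+u^TE_jw'\le|w_\ell|\Big(\frac1d+\frac{C}{\delta\sqrt d}+4\|E_j\|^2\Big),
\]
which gives $|w_\ell|\ge c\delta\sqrt d$. Next,
\[
-x_\ell=\tfrac34w_\ell+\tfrac12w_{\ell-1}=\tfrac jdw_\ell+\tfrac12(E_jw)_\ell ,
\]
so $|x_\ell|\ge\frac25|w_\ell|\ge c\delta\sqrt d$. Since $\Sigma\succeq c_0\Lambda$ and $m\le C_0$,
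\[
\|V-V_j\|_\mu^2\ge c_0\frac\kappa dx_\ell^2\ge c_0\delta^2\kappa\,m^2 .
\]
Finally $|x_\ell|=|(X_j^T\theta_j)_\ell|\le3\sqrt d\|\theta_j\|$, so $\|\theta_j\|\ge c\delta$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

The proof converts bounds on the coefficient norm and the projected residual into a bound on the error. It uses the splitting into leading and trailing singular directions that is standard in randomized linear algebra \cite{hmt}.

\begin{proof}
\emph{\textbf{Step 1:} Define a good event.}

Let $k=\lfloor d/4\rfloor$ and $\tau=\tau_d(A)$. For $X\in\{A,\Sigma\}$ write $X=X'+X''$, where $X'$ is the singular value decomposition truncated to rank $k$. More than $d/8$ indices satisfy $d/8<i\le k+1$. Therefore
\[
\|X''\|\le8\tau_d(X)/d,\qquad\|X''\|_*\le\tau_d(X).
\]
Factor $A''=Z_1^TZ_2$ so that the singular values of $Z_1$ and $Z_2$ are the square roots of those of $A''$. Let $\Pi$ be the orthogonal projection onto the sum of the row spaces of $A'$ and $\Sigma'$. It has rank at most $d/2$. Also $A(I-\Pi)=A''(I-\Pi)$ and $\Sigma^{1/2}(I-\Pi)=(\Sigma'')^{1/2}(I-\Pi)$. In the notation of Fact~\ref{f:g}(ii),
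\begin{gather*}
[\Sigma^{1/2}]\le3\sqrt{d\tr\Sigma},\qquad[\Pi]\le3\sqrt d,\qquad[Z_1],[Z_2]\le7\sqrt\tau,\\
[\Sigma^{1/2}(I-\Pi)]\le7\sqrt{\tau_d(\Sigma)},\qquad[A''],\ [A(I-\Pi)]\le19\tau/\sqrt d .
\end{gather*}
Let $U_1,U_2\in\R^{D\times k}$ hold the leading left and right singular vectors of $A$. By Fact~\ref{f:g}, with probability at least $1-Ce^{-d/200}\ge1-\delta/2$, we have $\|ZH^T\|\le[Z]$ for each of these seven matrices $Z$, and
\[
\sigma_k(H_{\lceil d/2\rceil}U_i)\ge\sqrt d/10\qquad(i=1,2).
\]
We work on this event.

\medskip\noindent\emph{\textbf{Step 2:} Bound the error of an arbitrary coefficient vector.}

Let $j\in[d/2,d]$ and $\theta\in\R^j$. Put
\[
e=\alpha-H_j^T\theta,\qquad N=\|\theta\|+\|\alpha\|/\sqrt d,\qquad \res=\|H_jAe\| .
\]
Each of the seven matrices satisfies $\|Ze\|\le\|Z\|\|\alpha\|+[Z]\|\theta\|\le[Z]N$. In particular,
\begin{equation}\label{eq:crude}
\|\Phi e\|_\mu^2\le9d\tr\Sigma\;N^2
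\end{equation}
and
\begin{equation}\label{eq:tail}
\|HA''e\|\le\|HZ_1^T\|\,\|Z_2e\|\le49\tau N .
\end{equation}
The vector $A'e$ lies in the range of $U_1$. Hence
\[
\tfrac{\sqrt d}{10}\|A'e\|\le\|H_jA'e\|\le\res+49\tau N .
\]
Since $A\Pi e=A'e+A''e-A(I-\Pi)e$, we obtain $\|A\Pi e\|\le C(\res+\tau N)/\sqrt d$. We also have $\|\Pi e\|\le3\sqrt dN$. Apply (\ref{eq:K}) to $x=\Pi e$ and add the contribution of $(I-\Pi)e$. This gives
\begin{equation}\label{eq:fine}
\|\Phi e\|_\mu^2\le C\tau_d(\Sigma)N^2+CKN(\res+\tau N).
\end{equation}

\noindent\emph{\textbf{Step 3:} Prove part (a).}

By Theorem~\ref{thm:window}, with probability at least $1-\delta/2$, the output of Algorithm~\ref{alg} has $\res=0$ and $N\le C\delta^{-10}\|\alpha\|$. Also $j^*\ge d-\sqrt d\ge d/2$. Inequalities (\ref{eq:crude}) and (\ref{eq:fine}) give the first bound, and (\ref{eq:nuc}) gives the second.

\medskip\noindent\emph{\textbf{Step 4:} Prove part (b).}

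Let $\theta^\circ$ be the least-norm solution of $(HU_2)^T\theta=U_2^T\alpha$. Then $\|\theta^\circ\|\le10\|\alpha\|/\sqrt d$ and $A'(\alpha-H^T\theta^\circ)=0$. By (\ref{eq:tail}), its residual is at most $C\tau\|\alpha\|/\sqrt d$. Compare $\theta^\eta$ with $\theta^\circ$ in (\ref{eq:tik}) and use $\eta\ge\tau$. For $\theta^\eta$ this gives
\[
N\le C\|\alpha\|/\sqrt d,\qquad\res\le C\eta\|\alpha\|/\sqrt d .
\]
Substitution in (\ref{eq:fine}) proves the bound. The case $\eta=2L_\phi^2$ follows from (\ref{eq:nuc}).
\end{proof}

\end{document}
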